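\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\QP}{\ensuremath{\mathrm{QP}}}
\newcommand{\SUBEXP}{\ensuremath{\mathrm{SUBEXP}}}
\newcommand{\Pk}[1]{\ensuremath{\mathbf{P}(#1)}}
\newcommand{\Opt}[1]{\ensuremath{\textsc{Opt}(#1)}}
\newcommand{\prv}{\ensuremath{\mathbf{prv}}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\cl}{\operatorname{cl}}

\title{Cost-optimal planning on binary polytree domains with five prevail
conditions is NP-intermediate, unless $\NP\subseteq\SUBEXP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study cost-optimal planning on $n$ binary variables with a polytree causal
graph and at most $k$ prevail conditions per operator. We show that, for every
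fixed $k$ and $\varepsilon>0$, the problem can be solved in time
$2^{O(n^\varepsilon)}$ times a polynomial in the input size. We also show that
for $k\geq5$ it is \NP-hard under quasi-polynomial-time reductions. Hence, for
fixed $k\geq5$, it is neither polynomial nor \NP-complete unless
$\NP\subseteq\SUBEXP$. The same holds for $k=4$ if we also assume
$\mathrm{FPT}\neq\mathrm{W}[1]$. In contrast, Katz and Domshlak solve the case
$k=1$ in polynomial time, and Gim\'enez and Jonsson find some plan in polynomial
time for every fixed $k$.
\end{abstract}

\section{Introduction}

Propositional planning is PSPACE-complete \cite{Bylander}, and much work has gone
into finding the structural restrictions that make it easy. Restrictions under
which \emph{cost-optimal} plans are easy to find are of special interest, because
they yield admissible heuristics for unrestricted problems \cite{KD10}.

Many of these restrictions concern the \emph{causal graph} \cite{Knoblock}, which
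records the variables that must be consulted in order to change each variable.
For binary variables and polytree causal graphs, Brafman and Domshlak \cite{BD}
find plans in polynomial time when the indegree is bounded. Gim\'enez
\cite{G06} (see also \cite{GJ08}) shows that plan existence is \NP-complete when
it is not. His reduction needs an operator with unboundedly many prevail
conditions, and he raises the question of what happens in the class \Pk{k},
where each operator has at most $k$ of them. For plan generation the answer is
known: Gim\'enez and Jonsson \cite{GJ12} give a polynomial-time algorithm for
every fixed $k$. For cost-optimal planning, Katz and Domshlak \cite{KD08} give
polynomial-time algorithms for bounded indegree and for \Pk{1}, and
B\"ackstr\"om, Jonsson and Ordyniak \cite{BJO} give one for polytrees of bounded
depth and domain size. To our knowledge, cost-optimal planning for \Pk{k} has
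remained open for every $k\geq2$.

In this paper we show that, for fixed $k\geq 5$, neither of the two expected
answers is correct, unless all of \NP\ can be solved in time $2^{n^\varepsilon}$
for every $\varepsilon>0$. On the one hand, {\sc 3-Sat} reduces to cost-optimal
planning for \Pk{5} in time $2^{O(\log^2 m)}$, where $m$ is the number of
clauses. A variant of the reduction excludes a polynomial-time algorithm for
\Pk{4} unless $\mathrm{FPT}=\mathrm{W}[1]$. On the other hand, for all fixed $k$
and $\varepsilon>0$ we solve the problem exactly, with arbitrary non-negative
costs, in time $2^{O(n^\varepsilon)}$ times a polynomial. The algorithm rests on
a structural fact: some optimal plan uses only $O(n^\varepsilon)$ different
operators for each variable.

Planning problems of intermediate complexity have been obtained before, under
suitable assumptions, by limiting the growth of the connected components of the
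causal graph \cite{CG,BJ}. B\"ackstr\"om and Jonsson \cite{BJ} ask where natural
ones can be found. The class \Pk{k} was defined for other reasons, and no growth
rate appears in its definition.

\section{Definitions}\label{sec:def}

We use the notation of \cite{G06}, extended with costs. A \emph{planning domain}
$P$ consists of a set of $n$ variables with values in $\{0,1\}$, a set of
operators, a total initial state $I$ and a partial goal state $G$. An
\emph{operator} for the variable $v$ is written
$o=\langle\prv,v\leftarrow b\rangle$. Here $\prv$ is a partial state on variables
other than $v$, whose members are the \emph{prevail conditions}; we omit it when
it is empty. The operator is applicable when $\prv$ holds and $v\neq b$, and it
sets $v$ to $b$. We say that $o$ \emph{mentions} the variables of $\prv$. Each
operator has a non-negative integer cost $c(o)$, written in binary.

A \emph{valid plan} is a sequence of operators that can be applied in turn from
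$I$ and ends in a state that extends $G$. An \emph{action} is an occurrence of an
operator in a plan. The cost of a sequence of operators is the sum of their
costs, and a valid plan of least cost is \emph{optimal}.

The \emph{causal graph} has an edge from $u$ to $v$ when some operator for $v$
mentions $u$. It is a \emph{polytree} if no cycle appears when directions are
ignored; in particular, it has no pair of opposite edges. The class \Pk{k}
consists of the domains with a polytree causal graph and at most $k$ prevail
conditions per operator. The problem \Opt{k} asks, given $P\in\Pk{k}$ and an
integer $K$, whether $P$ has a valid plan of cost at most $K$.

A \emph{word} for $v$ is a sequence $w=o_1\cdots o_t$ of operators for $v$ that
set $v$ alternately to $1-I(v)$ and $I(v)$, in this order. Given another variable
$y$, write down $I(y)$ and then the values required of $y$ by those operators of
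$w$ that mention it. We denote by $\ch_y(w)$ the number of changes in this list.
Equivalently, $\ch_y(w)$ is the least number of changes in a sequence of values
$I(y),b_1,\ldots,b_t$ in which each $b_i$ is consistent with $o_i$. A
\emph{power} is a sequence made of repetitions of one operator or of one pair of
operators.

We write $\SUBEXP=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{N^\varepsilon})$ and
$\QP=\bigcup_{a>0}\mathrm{DTIME}(2^{\log^aN})$, where $N$ is the input size. Note
that $\QP\subseteq\SUBEXP$, and that \SUBEXP\ is closed under polynomial-time
Turing reductions. Logarithms are binary.

\section{Main result}\label{sec:main}

We first restate polytree planning as a problem about words. We then give the
reductions and prove the structural fact behind the algorithm. The results are
collected in Theorem~\ref{thm:main}.

\subsection{Plans as families of words}

The actions of a plan on a variable $v$ form a word $w_v$. The next lemma is
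essentially known \cite{BD,KD08}; we prove it in the form that we need.

\begin{lemma}\label{lemma:words}
Let $P$ have a polytree causal graph. A family of words $(w_v)$ comes from a valid
plan if and only if
\begin{enumerate}
\item[(i)] $w_v$ leaves $v$ at its goal value, whenever $v$ has one, and
\item[(ii)] $\ch_u(w_v)\leq|w_u|$ for every edge from $u$ to $v$.
\end{enumerate}
In that case the plan can be built in polynomial time. If $P$ is solvable, some
optimal plan has $|w_v|\leq n$ for all $v$.
\end{lemma}

\begin{proof}
The conditions are clearly necessary. We prove sufficiency by induction on the
number of edges. With no edges, we concatenate the words. Otherwise, remove an
edge from $u$ to $v$ by erasing the conditions on $u$ from the operators for $v$,
and take a plan for the new domain. Split it into the actions $\pi_1$ on the
component of $u$ and the remaining actions $\pi_2$. These two plans do not
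interact, and $\pi_2$ contains $w_v$. Execute $\pi_2$. Whenever its next action
needs a value of $u$ other than the current one, first advance $\pi_1$ through its
next action on $u$. This happens $\ch_u(w_v)\leq|w_u|$ times. Finally, complete
$\pi_1$.

Now take an optimal family of least total length. If $|w_u|\geq2$ and
$|w_u|\geq\ch_u(w_v)+2$ for all children $v$ of $u$, we could drop the last two
operators of $w_u$. Since $\ch_u(w_v)\leq|w_v|$, it follows that $|w_u|$ is at most
the number of vertices of a longest directed path starting at $u$.
\end{proof}

\subsection{The reductions}

The idea is as follows. A variable $v$ has to change many times. It can do so by
alternating two operators that disagree on one parent, but each parent can only
change a limited number of times, so many such pairs are needed. A plan could
escape the limits by alternating operators from two different pairs. We prevent
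this by making the pairs applicable during disjoint periods of time. The pairs are
arranged in a binary tree, and the periods of the descendants of a node are kept
apart as long as that node is used. The costs make it too expensive to leave a
node unused.

All variables start at $0$. We need two known gadgets, whose operators cost $0$
unless we say otherwise.

To give a variable $p$ a \emph{budget} $N$, we use a chain $q_1,\ldots,q_N=p$ as
in \cite{GJ09}. Its operators are $\langle q_1\leftarrow1\rangle$ and
$\langle\{q_{i-1}=b\},q_i\leftarrow1-b\rangle$ for $i>1$ and $b\in\{0,1\}$. A word
of length $t\geq1$ for $q_i$ needs $t-1$ changes of $q_{i-1}$. Hence $p$ can change
$N$ times and no more. A \emph{switch} is a variable of budget $1$.

To give $v$ a \emph{demand} $T$, we use a chain $d_1,\ldots,d_T=v$ as in
\cite{G06}. Its operators are $\langle\{d_{i+1}=b\},d_i\leftarrow b\rangle$ for
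$i<T$ and $b\in\{0,1\}$, and the goal is $d_i=i\bmod2$ for all $i\leq T$.
Condition (ii) says that the lengths of the words for $d_1,\ldots,d_T$ do not
decrease, and condition (i) says that their parities alternate, starting with
odd. Hence $|w_v|\geq T$, and $|w_v|=T$ suffices.

The construction takes as input an integer $\rho\geq1$ and a rooted tree of height
$h$ with $m\geq2$ leaves, in which every internal node has a left and a right
child. Each leaf comes with a list of \emph{options}. An option is a partial state
on two variables taken from a set of \emph{auxiliary} switches. Let $B=6m\rho$. For
each internal node $u$, of depth $j$, we create switches $y_u$ and $z_u$ and a
variable $p_u$ with the even budget $N_u=B^{h-j}$.

Each node $u$ has a \emph{gap} $\Gamma_u$. This is a partial state with at most one
\emph{lower bound}, which requires a switch to be $1$, and at most one \emph{upper
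bound}, which requires a switch to be $0$. The gap of the root is empty. The left
child of $u$ has the lower bound of $u$, if any, and the upper bound $y_u=0$. The
right child has the lower bound $z_u=1$ and the upper bound of $u$, if any. The
\emph{cell} of $u$ is $C_u=\Gamma_u\cup\{y_u=1,z_u=0\}$ if $u$ is internal, and
$C_u=\Gamma_u$ if $u$ is a leaf. The operators for $v$ are:
\begin{enumerate}
\item[(1.)] For each internal node $u$ of depth $j$, the operators
$\alpha_u=\langle C_u\cup\{p_u=0\},v\leftarrow0\rangle$ and
$\beta_u=\langle C_u\cup\{p_u=1\},v\leftarrow1\rangle$, of cost $B^j$.
\item[(2.)] For each leaf $u$ and each of its options $S$, the operator
$\langle C_u\cup S,v\leftarrow1\rangle$, of cost $B^h$.
\end{enumerate}
With sums taken over the internal nodes, let
\[
T=m+\sum_u(N_u+1),\qquad
K=mB^h+\sum_u(N_u+1)B^{\mathrm{depth}(u)}<3mB^h,
\]
and give $v$ the demand $T$. There are $O(mB^h)$ variables besides the auxiliary
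ones. The causal graph consists of disjoint paths attached to $v$, so the domain is
in \Pk{5}. If every left child is a leaf, then no internal node has an upper bound,
and the domain is in \Pk{4}.

\begin{lemma}\label{lemma:tree}
\begin{enumerate}
\item[(a)] Choose one option for each leaf, so that no auxiliary switch is required
to take both values. Then there is a valid plan whose actions on $v$ cost $K$, and
which sets only those auxiliary switches that the chosen options require to be $1$.
\item[(b)] If the actions on $v$ of a valid plan cost at most $\rho K$, then they
cost exactly $K$ and include an operator of every leaf.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) List the nodes in in-order, so that leaves and internal nodes alternate. For a
leaf write the operator of its chosen option, and for an internal node $u$ write
$\alpha_u(\beta_u\alpha_u)^{N_u/2}$. This is a word of length $T$ and cost $K$ that
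needs $N_u$ changes of $p_u$. The condition $y_u=0$ appears only in the left
subtree of $u$, and $y_u=1$ only at $u$. The condition $z_u=0$ appears only at $u$,
and $z_u=1$ only in its right subtree. So each switch needs at most one change, and
Lemma~\ref{lemma:words} applies.

(b) Call a node \emph{used} if one of its operators appears in the plan. Switches
never return to $0$, so each gap and each cell holds during an interval of time. We
identify it with that interval. Suppose that an internal node $u$ is used, so that
$C_u$ is not empty. The gap of its left child lies entirely before $C_u$, so it
satisfies the upper bound of $u$ and is contained in $\Gamma_u$. Likewise, the gap
of its right child lies after $C_u$ and inside $\Gamma_u$. Therefore:
\begin{quote}
$(*)$ If all internal nodes of depth less than $j$ are used, the cells of the nodes
of depth at most $j$ are pairwise disjoint.
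\end{quote}

Suppose that some internal node is unused, and let $j$ be the least depth of such a
node. Call the internal nodes of depth at most $j$ \emph{shallow}. Call an action
on $v$ \emph{deep} if it does not belong to a shallow node, and let $E$ be the
number of deep actions. By $(*)$, any action on $v$ between two successive actions
of a shallow node $u$ is deep. If there is none, the two actions are $\alpha_u$ and
$\beta_u$ in some order, and $p_u$ changes between them. Also by $(*)$, each deep
action separates actions of at most one shallow node. Counting the shallow and the
deep actions, we get
\[
\sum_{u\text{ shallow}}(N_u+1)\;\leq\;T\;\leq\;|w_v|\;\leq
\sum_{u\text{ shallow and used}}(N_u+1)+2E .
\]
Thus $2E>B^{h-j}$. Each deep action costs at least $B^{j+1}$, so the total exceeds
$B^{h+1}/2=3m\rho B^h>\rho K$, a contradiction.

Hence all internal nodes are used. By $(*)$, the actions of each node are
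consecutive in $w_v$. An internal node $u$ then has at most $N_u+1$ actions, and a
leaf has at most one. These bounds add up to $T$, so all of them are attained.
\end{proof}

\begin{prop}\label{prop:sat}
Given a 3-CNF formula $F$ with $m\geq2$ clauses and an integer $\rho\geq1$, we can
build in time $(m\rho)^{O(\log m)}$ a domain in \Pk{5} and an integer $K$ with the
following property. If $F$ is satisfiable, there is a valid plan of cost $K$. If it
is not, there is no valid plan of cost at most $\rho K$. No operator cost exceeds
the number of variables.
\end{prop}

\begin{proof}
Take a tree of height $h=\lceil\log m\rceil$ with one leaf per clause. We encode
truth values as in \cite{G06}: there is an auxiliary switch $x_\lambda$ for each
literal $\lambda$, and a clause has the option
$\{x_\lambda=1,x_{\overline\lambda}=0\}$ for each of its literals $\lambda$. If $F$
is satisfiable, choose a true literal in each clause and apply
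Lemma~\ref{lemma:tree}(a). Conversely, by Lemma~\ref{lemma:tree}(b), a valid plan
of cost at most $\rho K$ selects a literal in each clause. It cannot select both
$\lambda$ and $\overline\lambda$, since switches never return to $0$. So $F$ is
satisfiable. Finally, all operator costs are at most $B^h\leq T\leq n$.
\end{proof}

\begin{prop}\label{prop:clique}
Deciding whether a graph $H$ has a clique of size $\kappa$ reduces to \Opt{4} in
time $2^{O(\kappa^2\log\kappa)}|H|^{O(1)}$.
\end{prop}

\begin{proof}
Assume that $\kappa\geq3$, and let $\rho=2$. Take a tree in which every left child
is a leaf, with one leaf for each pair $1\leq i<j\leq\kappa$. For each
$i\leq\kappa$ and each vertex $a$, create an auxiliary switch $x_{i,a}$ whose
operator costs $1$. The leaf $(i,j)$ has the option $\{x_{i,a}=1,x_{j,b}=1\}$ for
every ordered pair $(a,b)$ of adjacent vertices. By Lemma~\ref{lemma:tree}(a), a
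clique gives a valid plan of cost $K+\kappa$. Conversely, $K+\kappa\leq2K$, so by
Lemma~\ref{lemma:tree}(b) a valid plan of cost at most $K+\kappa$ uses every leaf
and sets at most $\kappa$ auxiliary switches. It therefore sets exactly one switch
$x_{i,a_i}$ for each $i$, and the vertices $a_i$ are pairwise adjacent.
\end{proof}

\subsection{Compressing a word}

With $\rho=1$, the reduction of Proposition~\ref{prop:sat} forces a word of length
$T$ to contain $2^{\Omega(\sqrt{\log T})}$ different operators. We now show that no
construction can force $T^{\Omega(1)}$ of them.

\begin{prop}\label{prop:compress}
For all $k\geq1$ and $0<\delta\leq1$, the following holds for all sufficiently
large $T$. Let $w$ be a word of length at most $T$ whose operators have at most $k$
prevail conditions. Then there is a word $w'$ for the same variable, which is a
concatenation of at most $T^\delta+1$ powers, such that
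\begin{equation}\label{eq:better}
|w'|=|w|,\qquad c(w')\leq c(w),\qquad \ch_y(w')\leq\ch_y(w)\ \text{ for all }y.
\end{equation}
\end{prop}

Let us outline the proof. Suppose that many pairs of consecutive operators agree on
a few variables and are otherwise unrelated. Then we can alternate the first
operator of one pair with the second operator of another, and only the shared
variables have to change. This power can replace the expensive pairs of the same
kind anywhere in the word. However, to make room for it we must dismantle a stretch
of the word, and that stretch may contain pairs that are cheaper still. We will
choose the stretch so that this loss is paid for by the gain elsewhere. If instead
there are few unrelated pairs, then a few variables meet all of them, and we
classify the pairs by these variables. This last alternative is the one in the
proof of the sunflower lemma \cite{ER}; it is also related to the covers used in
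\cite{GJ12}.

Fix $k$ and $w=o_1o_2\cdots$. A \emph{link} is an index $t$ with $1\leq t<|w|$,
which stands for the pair $o_to_{t+1}$. Its \emph{price} is
$c_t=c(o_t)+c(o_{t+1})$. Let $V_t$ be the set of at most $2k$ variables mentioned by
$o_t$ or $o_{t+1}$. The \emph{pattern} of $y\in V_t$ is the pair of values that
$o_t$ and $o_{t+1}$ require of $y$, with $*$ for no requirement. There are $8$
patterns, and we call $(0,1)$ and $(1,0)$ \emph{clashes}.

A \emph{class} is a non-empty set $A$ of links of the same parity, together with a
set $Y$ of variables called its \emph{core}. Each $y\in Y$ must belong to $V_t$ for
all $t\in A$, always with the same pattern. We write $\cl(A)$ for the set of
variables of $Y$ whose pattern is a clash. The \emph{petal} of $t\in A$ is
$V_t\setminus Y$; it may be empty. A subset $A'\subseteq A$ is \emph{$D$-rich} if
it contains $D$ links with pairwise disjoint petals. Let $\nu_D(A')$ be the largest
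number of pairwise disjoint intervals $J$ of links such that $A'\cap J$ is
$D$-rich.

\begin{lemma}\label{lemma:split}
Let $A'$ be a subset of a class with core $Y$, and let $\nu_D(A')\leq R$. There is
a set $Z\subseteq A'$ of at most $(R+1)D$ links such that, for every interval $J$
disjoint from $Z$, the set $A'\cap J$ can be partitioned into at most $16kD$
classes with cores of the form $Y\cup\{y\}$, $y\notin Y$.
\end{lemma}

\begin{proof}
Read the links of $A'$ from left to right. Whenever those read since the last
addition to $Z$ form a $D$-rich set, add the current link to $Z$. This adds at most
$R$ links and leaves at most $R+1$ intervals, in none of which $A'$ is $D$-rich. In
each of them, add to $Z$ a maximal set of links of $A'$ with pairwise disjoint
petals. There are fewer than $D$ such links, and their petals contain fewer than
$2kD$ variables. Every other link of $A'$ in the interval has one of these
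variables in its petal. Classify it by one such variable and its pattern.
\end{proof}

A \emph{configuration} on an interval of links is a partition of the interval into
classes, each of which is marked \emph{plain}, \emph{cheap} or \emph{dear}. Every
cheap or dear class is assigned to a \emph{market} $\mu$. A market is a name that
comes with a number $\theta_\mu$ and a set of variables $\cl(\mu)$. We require that
\begin{itemize}
\item a cheap class $A$ of $\mu$ has $\cl(A)=\cl(\mu)$ and all prices at most
$\theta_\mu$;
\item a dear class $A$ of $\mu$ has $\cl(A)\supseteq\cl(\mu)$ and all prices at
least $\theta_\mu$.
\end{itemize}
Links inherit the mark and the market of their class. Define
\[
M(q)=q+2(q+1)q\,2^{4kq+q},\qquad D(q)=(6k+2)M(q)+1 .
\]
A configuration with $q$ classes is \emph{terminal} if no class is plain and every
class is $D(q)$-rich.

A \emph{resolution} of an interval $J$ consists of a set of links of $J$, called
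\emph{cuts}, and a terminal configuration on each maximal subinterval without cuts.
These subintervals are the \emph{pieces}. Different pieces may share markets. For a
piece $U$ with $q$ classes we write $D_U=D(q)$. The \emph{size} of the resolution
is the number of cuts plus $\sum_UD_U$. Let $\mathrm{cheap}_\mu(U)$ and
$\mathrm{dear}_\mu(U)$ count the cheap and the dear links of $\mu$ in $U$. The
market $\mu$ is \emph{balanced} if
\[
1\;\leq\;\sum_U\mathrm{cheap}_\mu(U)\;\leq\;
\sum_U\max\{0,\ \mathrm{dear}_\mu(U)-D_U\}.
\]

\begin{lemma}\label{lemma:rebuild}
Suppose that the interval of all links has a resolution of size $s$ in which every
market is balanced. Then some word $w'$ satisfying \eqref{eq:better} is a
concatenation of at most $s+1$ powers.
\end{lemma}

\begin{proof}
Let $s_t(y)$ be the last value required of $y$ by $o_1,\ldots,o_t$, or $I(y)$ if
there is none. The sequence $I(y),s_1(y),s_2(y),\ldots$ has exactly $\ch_y(w)$
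changes. For each market $\mu$, choose a link of least price among its cheap links
and call it the \emph{anchor} of $\mu$.

\emph{Blocks.} Consider a piece $U$ with $q$ classes, and put $M=M(q)$. Let $X$ be
the union of its cores, so that $|X|\leq2kq$. The \emph{label} of $t\in U$ consists
of its class, the restrictions of $s_t$ and $s_{t+1}$ to $X$, and, for each class of
$U$, the parity of the number of its links that precede $t$. There are at most
$q\,2^{4kq+q}$ labels.

The piece contains at most $q$ anchors, and removing them leaves at most $q+1$
intervals. We partition each of these into \emph{blocks} $[t,t']$ from left to
right: $t$ is the first link not yet covered, and $t'$ is the last link of the
interval with the same label as $t$. The blocks of one interval start with distinct
labels. The anchors and the endpoints of blocks are the \emph{frame} links, and
there are at most $M$ of them. All other links of $U$ are \emph{inner}.

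\emph{Partners.} A \emph{site} is a pair $(t,t')$ such that either $[t,t']$ is a
block with $t<t'$, or $t=t'$ is an anchor. There are at most $M$ sites in $U$. To
each site we assign a \emph{partner}, which is an inner link $f$ of the class of
$t$. Partners must be distinct. The petal of each partner must be disjoint from
$X$, from $V_i$ for all frame links $i$, and from the petals of the other partners.
We choose them one at a time, among $D(q)$ links of the class with pairwise
disjoint petals. At most $2M$ links and $6kM$ variables are forbidden, and each
variable excludes at most one candidate. So a choice is always available.

Call a link \emph{released} if it is inner and is not the partner of a block. At
most $2M\leq D_U$ links of $U$ are not released. Each class has an even number of
released links. Indeed, for every block $[t,t']$ the class has an even number of
links in $[t,t'-1]$, because $t$ and $t'$ have the same label. The released links
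are obtained from these intervals by removing $t$ and its partner for each block
with $t<t'$, and these two links lie in the same class. We may therefore write
$2e_\mu$ for the number of released links of the market $\mu$, taken over all
pieces. Since $\mu$ is balanced, at least half of them are dear.

\emph{The new word.} At a site $(t,t')$ with partner $f$, replace the sequence
$o_{t+1}\cdots o_{t'}$, which is empty for an anchor, by the cheaper of
\begin{equation}\label{eq:site}
(o_{t+1}\,o_f)^e\qquad\text{and}\qquad(o_{f+1}\,o_{t'})^e .
\end{equation}
Here $e=1$ for a block, and $e=e_\mu$ for the anchor of $\mu$. The operators $o_t$
and $o_{t'+1}$ stay in place, and the replacements do not overlap. Since $t$, $t'$
and $f$ have the same parity, the result $w'$ is a word. Each piece becomes a
sequence of at most $2M$ single operators and $M$ powers, and $3M\leq D_U$. The
number of operators that belong to no link of a piece is at most the number of cuts
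plus one. So $w'$ is a concatenation of at most $s+1$ powers.

\emph{Length.} A block with $t<t'$ has $t'-t-1$ inner links, and its replacement
shortens the word by $t'-t-2$. So the blocks together shorten it by the number of
released links, which is $\sum_\mu2e_\mu$. The anchors lengthen it by the same
amount.

\emph{Cost.} The cheaper of the two pairs in \eqref{eq:site} costs at most their
average, $\frac12(c(o_{t+1})+c(o_{t'})+c_f)$. The operators removed from a block
with $t<t'$ cost
\[
\tfrac12\Bigl(c(o_{t+1})+c(o_{t'})+\sum_{t<i<t'}c_i\Bigr).
\]
Hence the blocks together save at least half the total price of the released links.
Let $g$ be the anchor of $\mu$. Its partner is a cheap link of $\mu$, so the power
inserted at $g$ costs at most $e_\mu(c_g+\theta_\mu)/2$. All $2e_\mu$ released
links of $\mu$ have price at least $c_g$, and at least $e_\mu$ of them have price
at least $\theta_\mu\geq c_g$. Half their total price is therefore at least
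$e_\mu(c_g+\theta_\mu)/2$. Thus $c(w')\leq c(w)$.

\emph{Changes.} Fix a variable $y$. We assign to each operator of $w'$ a value of
$y$ consistent with it, and compare with the old values $s_i(y)$. The operators
outside the pieces keep their old values, and so do the first and the last operator
of each piece. We can then count changes piece by piece. Let $U$ and $X$ be as
above.

Suppose first that $y\notin X$. If $y$ lies in the petal of a partner, let $o_i$ be
the operator of that partner that appears in \eqref{eq:site}. No operator of the new
piece other than the copies of $o_i$ mentions $y$, and we give the value $s_i(y)$ to
all operators but the first and the last. If $y$ lies in no such petal, the
operators taken from partners do not mention $y$, and we give each of them the value
of its predecessor. All other operators, including repeated ones, keep their old
values. In both cases the new sequence of values is, up to repetitions, a
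subsequence of the old one. So it has no more changes.

Suppose now that $y\in X$. The operators that stayed in place keep their values.
Consider a site $(t,t')$ whose links lie in the class $A$. Recall that
$s_t(y)=s_{t'}(y)$ and $s_{t+1}(y)=s_{t'+1}(y)$. We assign values to the inserted
operators as follows.
\begin{itemize}
\item If $y\in\cl(A)$, the values are forced, and they alternate.
\item If $y$ is in the core of $A$ but not in $\cl(A)$, its pattern contains a
single value, which is $s_t(y)$ or $s_{t+1}(y)$. We use that value.
\item If $y$ is not in the core, the partner does not mention $y$. We use
$s_{t+1}(y)$ for the first power in \eqref{eq:site}, and $s_{t'}(y)$ for the second.
\end{itemize}
The number of changes between $o_t$ and $o_{t'+1}$ is now the old number of changes
at the link $t'$, plus $2e$ if $y\in\cl(A)$. The old changes at the links
$t,\ldots,t'-1$ have disappeared.

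Say that a link \emph{pays} if $y\in\cl(A)$ for its class $A$. The old sequence
changes at every paying link. For a block with $t<t'$, the two added changes occur
exactly when $t$ and its partner pay. So the blocks of $U$ together save at least as
many changes as there are paying released links in $U$. The anchor of $\mu$ adds
$2e_\mu$ changes if $y\in\cl(\mu)$, and none otherwise.

Finally, sum over all pieces; those with $y\notin X$ contain no paying link. If
$y\in\cl(\mu)$, all $2e_\mu$ released links of $\mu$ pay. So the savings cover the
additions, and $\ch_y(w')\leq\ch_y(w)$.
\end{proof}

It remains to find a small resolution. The \emph{rank} of a class with core $Y$ is
$2(2k-|Y|)$, plus $1$ if the class is plain. The \emph{profile} of a configuration
lists its numbers of classes of ranks $4k+1,4k,\ldots,0$, in this order. The
lexicographic order on profiles is a well-order. The profile decreases if we
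restrict a configuration to a subinterval and replace one class by any number of
classes of lower rank.

\begin{lemma}\label{lemma:resolve}
For every profile $r$ and every $0<\delta\leq1$ there is an integer
$Q=Q(r,\delta)$, independent of $w$, with the following property. Let $T\geq Q$,
and let $\mathcal C$ be a configuration of profile $r$ on an interval $J$ of at most
$T$ links. Then $J$ has a resolution of size at most $T^\delta$ such that:
\begin{enumerate}
\item[(a)] For each market $\mu$ of $\mathcal C$, every dear link of $\mu$ in
$\mathcal C$ is a cut or remains a dear link of $\mu$. Every cheap link of $\mu$ in
the resolution was a cheap link of $\mu$ in $\mathcal C$.
\item[(b)] If $A$ is a cheap class of $\mathcal C$, $U$ is a piece and $A\cap U$ is
$Q$-rich, then the links of $A\cap U$ remain cheap links of the same market.
\item[(c)] Every market of the resolution that does not occur in $\mathcal C$ is
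balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $r$, for all $\delta$ at once. Let $q$ be the number of classes
of $\mathcal C$. Implied constants depend only on $k$, $r$ and $\delta$, and we
take $Q$ large enough for the estimates below. If $\mathcal C$ is terminal, we use
it as the only piece.

Otherwise we select a class $A$ and make some cuts. In each remaining interval we
replace $A$ by $O(1)$ classes of lower rank, and we restrict the other classes
without changing their cores, marks or markets. We then resolve each interval by
induction, always using fresh names for new markets. Only finitely many profiles can
arise, so we may take $Q$ to exceed all the constants given by the induction.
Properties (a) and (b) for the classes other than $A$ are then inherited. So is (c)
for the markets created in the inductive calls.

\emph{Case 1: no class is plain.} Choose a class $A$ that is not $D(q)$-rich, and
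apply Lemma~\ref{lemma:split} with $R=0$. Cut at the links of $Z$ and split $A$ in
each remaining interval. If $A$ is dear, the new classes are dear in the same
market. If $A$ is cheap, they are plain. In both cases they have lower rank.
Induction with exponent $\delta/2$ gives total size $O(T^{\delta/2})\leq T^\delta$.
Property (a) is preserved, and (b) is vacuous for $A$ once $Q\geq D(q)$.

\emph{Case 2: some class $A$ is plain.} Put
\[
\eta=\delta/7,\qquad L=\lceil1/\eta\rceil,\qquad\gamma=\eta/L,\qquad
R_j=\lceil T^{\eta+2j\gamma}\rceil\quad(0\leq j\leq L).
\]
Define positive integers $D_1,\ldots,D_L$ in turn, so that $D_j\geq Q(r',\gamma)$
for every profile $r'<r$ with at most $q+1+16k(D_1+\cdots+D_{j-1})$ classes. These
integers do not depend on $T$.

Sort the links of $A$ by increasing price. For $j=1,\ldots,L$, remove from the
sorted list the shortest initial segment $A_j$ with $\nu_{D_j}(A_j)\geq R_j$. If
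there is no such segment, let $A_j$ be all that is left. Adding one link raises
$\nu_{D_j}$ by at most one, so $\nu_{D_j}(A_j)\leq R_j$. Let $Z_j$ be the set given
by Lemma~\ref{lemma:split} for $A_j$. Then $|Z_j|=O(R_j)=O(T^{3\eta})$. Let $m_j$
be the number of links left after removing $A_1,\ldots,A_j$, with $m_0=|A|$.

Suppose that $m_L\leq T^{5\eta}$. Cut at these $m_L$ links and at
$Z_1\cup\cdots\cup Z_L$, and split every $A_j$ into plain classes by
Lemma~\ref{lemma:split}. Induction with exponent $\gamma$ gives total size
$O(T^{5\eta+\gamma})\leq T^\delta$, and we are done.

Suppose instead that $m_L>T^{5\eta}$. Since $m_0\leq T\leq T^{\eta L}$, there is an
index $j\geq1$ with
\[
m_{j-1}\leq T^\eta m_j .
\]
The list was never exhausted, so $J$ contains $R_j$ disjoint intervals in each of
which $A_j$ is $D_j$-rich. Let $Z=Z_1\cup\cdots\cup Z_{j-1}$, and discard the
intervals that meet $Z$. Within each maximal subinterval of $J\setminus Z$, collect
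the surviving intervals into groups of $a=\lfloor T^\gamma\rfloor+1$ consecutive
ones. We have $|Z|=O(T^{\eta+(2j-2)\gamma})$ and
$R_j/a\geq\frac12T^{\eta+(2j-1)\gamma}$. So the number of complete groups is at
least
\[
\frac{R_j-|Z|}{a}-(|Z|+1)\;\geq\;2T^\eta .
\]
The intervals spanned by these groups are pairwise disjoint and avoid $Z$. One of
them, say $W$, satisfies
\begin{equation}\label{eq:window}
|A_j\cap W|\;\leq\;\frac{|A_j|}{2T^\eta}\;\leq\;\frac{m_{j-1}}{2T^\eta}
\;\leq\;\frac{m_j}{2}.
\end{equation}

Create a market $\mu$ with $\cl(\mu)=\cl(A)$, and let $\theta_\mu$ be the largest
price in $A_j$. Cut at $Z$, at $Z_j\setminus W$, and at the links of $J$ adjacent to
$W$. There are $O(T^{3\eta})$ cuts, and $W$ is one of the remaining intervals. In
each remaining interval, replace $A$ as follows.
\begin{itemize}
\item Split $A_1,\ldots,A_{j-1}$ into plain classes by Lemma~\ref{lemma:split}.
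\item Outside $W$, split $A_j$ in the same way. Inside $W$, make $A_j\cap W$ a cheap
class of $\mu$, with the core of $A$.
\item The links of $A\setminus(A_1\cup\cdots\cup A_j)$ in the interval, if any, form
a dear class of $\mu$, with the core of $A$.
\end{itemize}
All these classes have lower rank than $A$. Induction with exponent $\gamma$ gives a
resolution of total size $s=O(T^{3\eta+\gamma})$. Hence $s\leq T^{5\eta}/2$, and so
$s\leq T^\delta$ and $s\leq m_j/2$.

We only have to check that $\mu$ is balanced. The resolution of $W$ has at most
$T^\gamma<a$ cuts. So one of the $a$ intervals of its group lies within a piece $U$,
and $A_j\cap U$ is $D_j$-rich. The configuration on $W$ has at most
$q+1+16k(D_1+\cdots+D_{j-1})$ classes. By the choice of $D_j$ and by (b), applied to
that configuration, the links of $A_j\cap U$ remain cheap. Thus $\mu$ has a cheap
link. By (a) and \eqref{eq:window}, it has at most $m_j/2$ of them. Also by (a),
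each of the $m_j$ links of $A\setminus(A_1\cup\cdots\cup A_j)$ is a cut or a dear
link of $\mu$. Therefore
\[
\sum_U\max\{0,\ \mathrm{dear}_\mu(U)-D_U\}\;\geq\;m_j-s\;\geq\;m_j/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compress}]
We may assume that $|w|\geq3$. The odd links and the even links form two plain
classes with empty cores. This configuration has no markets, so
Lemma~\ref{lemma:resolve} gives a resolution of size at most $T^\delta$ in which all
markets are balanced. Now apply Lemma~\ref{lemma:rebuild}.
\end{proof}

\subsection{The complexity of cost-optimal planning}

\begin{thm}\label{thm:main}
Let $k\geq1$ be fixed.
\begin{enumerate}
\item[(1.)] \Opt{k} is in \NP. For every fixed $\varepsilon>0$, we can find an
optimal plan for $P\in\Pk{k}$, or report that there is no valid plan, in time
$2^{O(n^\varepsilon)}|P|^{O(1)}$.
\item[(2.)] If $k\geq5$, then \Opt{k} is \NP-hard under quasi-polynomial-time
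many-one reductions, even when all operator costs are at most $n$. Moreover, unless
$\NP\subseteq\QP$, no quasi-polynomial-time algorithm approximates the optimal cost
of solvable domains in \Pk{k} within a factor $2^{\log^{1-\varepsilon}n}$, for any
fixed $\varepsilon>0$.
\item[(3.)] If $k\geq4$, then \Opt{k} is not in $\mathrm P$ unless
$\mathrm{FPT}=\mathrm W[1]$.
\end{enumerate}
In particular, if $\NP\not\subseteq\SUBEXP$, then \Opt{k} is not \NP-hard under
polynomial-time Turing reductions for any fixed $k$, and it is not in $\mathrm P$
for any $k\geq5$.
\end{thm}

\begin{proof}
(1.) By Lemma~\ref{lemma:words}, a solvable domain has an optimal plan with at most
$n^2$ actions, so \Opt{k} is in \NP.

For the algorithm, let $\delta=\min\{1,\varepsilon/2\}$. We may assume that $n$ is
large enough for Proposition~\ref{prop:compress} to hold with $T=n$. Among operators
that differ only in their cost, keep a cheapest one. This leaves $n^{O(k)}$
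operators. A \emph{candidate} for $v$ is a word of length at most $n$ that satisfies
(i) and is a concatenation of at most $n^\delta+1$ powers. There are
$n^{O(kn^\delta)}$ candidates, and we can list them.

Take an optimal family of words of length at most $n$, and apply
Proposition~\ref{prop:compress} to each word. By \eqref{eq:better}, conditions (i)
and (ii) still hold and the cost does not increase. So it is enough to choose one
candidate per variable, subject to (ii), with least total cost. Condition (ii) is a
binary constraint on each edge of a forest. Dynamic programming from the leaves
solves this problem in time polynomial in $|P|$ and in the number of candidates.
Lemma~\ref{lemma:words} turns the solution into a plan.

(2.) The first claim is Proposition~\ref{prop:sat} with $\rho=1$. For the second,
choose an integer $a$ with $(a+1)(1-\varepsilon)<a$, and let
$\rho=2^{\lceil\log m\rceil^a}$. Then $\log n=O(\log^{a+1}m)$, so
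$2^{\log^{1-\varepsilon}n}\leq\rho$ for large $m$. Together with
Proposition~\ref{prop:sat}, an algorithm that finds a valid plan within this factor
of the optimum would decide {\sc 3-Sat} in quasi-polynomial time.

(3.) This follows from Proposition~\ref{prop:clique}, since finding a clique of
size $\kappa$ is $\mathrm W[1]$-complete with parameter $\kappa$ \cite{DF}.

Finally, (1.) places \Opt{k} in \SUBEXP, so its \NP-hardness would imply
$\NP\subseteq\SUBEXP$. By (2.), a polynomial-time algorithm for some $k\geq5$ would
imply $\NP\subseteq\QP\subseteq\SUBEXP$.
\end{proof}

\section{Concluding remarks}

Our reductions use operators of cost $0$, but this is not essential for \Opt{k}.
Optimal plans need at most $n^2$ actions, so we may replace each cost $c$ by
$(n^2+1)c+1$ and the bound $K$ by $(n^2+1)K+n^2$. In the other direction, the
exponential factor in the running time of the algorithm does not depend on the size
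of the costs. So, unless $\NP\subseteq\SUBEXP$, costs written in binary do not make
the problem \NP-hard either.

We have not decided whether \Opt{2} and \Opt{3} are polynomial. Assuming
$\NP\not\subseteq\SUBEXP$ and $\mathrm{FPT}\neq\mathrm W[1]$, these are the only two
values of $k$ for which the status of the problem remains open: it is polynomial for
$k=1$ \cite{KD08}, it is \NP-intermediate for $k\geq4$, and it is not \NP-complete
for any fixed $k$.

Both halves of the proof are governed by one quantity, the number of different
operators that an optimal plan must use for a single variable. For fixed $k\geq5$,
its worst-case value lies between $2^{\Omega(\sqrt{\log n})}$ and $n^{o(1)}$. It
would be interesting to know its true order of growth. The constants of
Lemma~\ref{lemma:resolve} grow extremely fast, so the algorithm is not a practical
one. Its role is to show that the quasi-polynomial reduction of
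Proposition~\ref{prop:sat} cannot be made polynomial, for any constant number of
prevail conditions, unless $\NP\subseteq\SUBEXP$.

\begin{thebibliography}{99}

\bibitem{BJ} C.~B\"ackstr\"om and P.~Jonsson. A refined view of causal graphs and
component sizes: SP-closed graph classes and beyond. \emph{J. Artificial
Intelligence Research} 47:575--611, 2013.

\bibitem{BJO} C.~B\"ackstr\"om, P.~Jonsson and S.~Ordyniak. A refined understanding
of cost-optimal planning with polytree causal graphs. \emph{Proc. IJCAI},
6126--6130, 2019.

\bibitem{BD} R.~I. Brafman and C.~Domshlak. Structure and complexity in planning
with unary operators. \emph{J. Artificial Intelligence Research} 18:315--349, 2003.

\bibitem{Bylander} T.~Bylander. The computational complexity of propositional STRIPS
planning. \emph{Artificial Intelligence} 69:165--204, 1994.

\bibitem{CG} H.~Chen and O.~Gim\'enez. Causal graphs and structurally restricted
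planning. \emph{J. Computer and System Sciences} 76:579--592, 2010.

\bibitem{DF} R.~G. Downey and M.~R. Fellows. Fixed-parameter tractability and
completeness II: On completeness for W[1]. \emph{Theoretical Computer Science}
141:109--131, 1995.

\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets.
\emph{J. London Mathematical Society} 35:85--90, 1960.

\bibitem{G06} O.~Gim\'enez. Solving planning domains with polytree causal graphs is
NP-complete. arXiv:cs/0610095, 2006.

\bibitem{GJ08} O.~Gim\'enez and A.~Jonsson. The complexity of planning problems with
simple causal graphs. \emph{J. Artificial Intelligence Research} 31:319--351, 2008.

\bibitem{GJ09} O.~Gim\'enez and A.~Jonsson. Planning over chain causal graphs for
variables with domains of size 5 is NP-hard. \emph{J. Artificial Intelligence
Research} 34:675--706, 2009.

\bibitem{GJ12} O.~Gim\'enez and A.~Jonsson. The influence of $k$-dependence on the
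complexity of planning. \emph{Artificial Intelligence} 177--179:25--45, 2012.

\bibitem{KD08} M.~Katz and C.~Domshlak. New islands of tractability of cost-optimal
planning. \emph{J. Artificial Intelligence Research} 32:203--288, 2008.

\bibitem{KD10} M.~Katz and C.~Domshlak. Implicit abstraction heuristics. \emph{J.
Artificial Intelligence Research} 39:51--126, 2010.

\bibitem{Knoblock} C.~A. Knoblock. Automatically generating abstractions for
planning. \emph{Artificial Intelligence} 68:243--302, 1994.

\end{thebibliography}

\end{document}
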